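\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{a4wide}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{defin}[thm]{Definition}
\newtheorem{lemma}[thm]{Lemma}
\numberwithin{equation}{section}

\newcommand{\ga}{\gamma}
\newcommand{\Om}{\Omega}
\newcommand{\la}{\lambda}
\newcommand{\und}{\underline}
\newcommand{\one}{\mathbf 1}
\newcommand{\pair}[2]{\langle #1,#2\rangle}

\title[Scaling limit by a second moment estimate]{A second moment proof of the scaling limit of a generalized contact process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\thanks{Keywords: generalized contact process, Kac potential, mean field, hydrodynamic limit, second moment}

\begin{document}

\maketitle

\noindent{\bf Abstract.} We give a short proof of the hydrodynamic limit obtained by Chariker, De Masi, Lebowitz and Presutti for a contact process with states $0,\ldots,k$ and a Kac interaction of range $\ga^{-1}$. We work on a $d$-dimensional torus and in a bounded time interval, with a Lipschitz kernel and independent initial states with a Lipschitz profile. The proof consists in differentiating one second moment: the mean square error of the worst bounded test function satisfies a closed Gronwall inequality. No time discretization, coupling, martingale or compactness argument is needed. The estimate applies to the coarse grained process studied by those authors and also, without any coarse graining, to the Kac process itself, for which the mean square error is $O(\ga^d+\ga^2)$.

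\section{Introduction}

A hydrodynamic limit replaces a large random system by a deterministic equation for a few densities \cite{Spohn,KL}. The usual obstacle is that the microscopic drift is a nonlinear function of the configuration, while the configuration converges only weakly. Systems with Kac interactions are a classical setting where this obstacle can be overcome \cite{DOPT}, because each site feels the others only through an average.

This note concerns the generalized contact process of Chariker, De Masi, Lebowitz and Presutti \cite{CDLP}, a model of integrate and fire neurons whose macroscopic equations were studied in \cite{CL}. Each site has a potential in $\{0,\ldots,k\}$. A site at level $k$ pushes other sites upward, one level at a time, until it falls back to $0$. The main theorem of \cite{CDLP} (Theorem 7.1 there, which strengthens its Theorems 3.2 and 3.3) says that the block densities converge, jointly at finitely many times, to the solution of the macroscopic equations. It is proved for an auxiliary process whose kernel is constant on blocks of macroscopic side $\xi$. Following \cite{DGLP}, time is cut into short intervals. The clock rings in each interval are then grouped into clusters, and large clusters are controlled by a branching process.

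Several general methods are shorter than this. For fixed $\xi$ the block densities of the auxiliary process form a density dependent Markov chain. Such chains are covered by Kurtz's theorem \cite{Kurtz}, for which Armbruster \cite{A}, extending \cite{AB}, gave an elementary proof by second moments. That argument is finite dimensional. To reach a continuous kernel one adds a comparison with a block system and a second limit, as Keliger, Horv\'ath and Tak\'acs do for graphons \cite{KHT}. The most direct route we know is the coupling method \cite{Sz}, developed for finite state systems on weighted graphs by Keliger and Horv\'ath \cite{KH}. One builds independent time inhomogeneous chains from the same Poisson noise as the process, identifies their laws, bounds the discrepancies by Gronwall's lemma, and applies the law of large numbers to the independent chains. See also \cite{SK} for exponential concentration bounds, and \cite{GKX}, where bilinearity of the rates simplifies a proof by tightness and replacement lemmas.

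Our proof needs neither a block system nor a second process. We compare the configuration directly with the macroscopic solution, through the mean square error of the worst bounded test function. The forward equation of a finite Markov chain and the Cauchy--Schwarz inequality give a Gronwall inequality for this quantity. This is Theorem \ref{thm:est}, and it is the only estimate on the stochastic dynamics that the hydrodynamic limit requires. It holds for all bounded kernels, so the auxiliary process and the Kac process are two cases of one statement.

The ingredients are not new. Distances with the supremum over test functions outside the expectation are common in particle filtering, see for instance \cite{RvH}. The closest work is that of Lu\c con and Stannat \cite[Definition 2.12 and Theorem 2.13]{LS}, who use such a distance for diffusions with spatial weights, together with a propagator method and test functions of prescribed regularity. Differentiating second moments is the idea of \cite{AB,A}, and configurations are regarded as step functions in \cite{KHT}. What we add is the observation that, once these ideas are combined, the estimate closes at once on the class of all bounded test functions, so that no propagator is needed. We claim the simplification of the proof, and not the limit itself.

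The paper is organized as follows. Sections \ref{sec:model} and \ref{sec:aux} define the two processes and state their limits. Section \ref{sec:est} contains the second moment estimate and Section \ref{sec:proofs} deduces the limits from it. In Section \ref{sec:strong} we obtain the space-time statement which is the main theorem of \cite{CDLP}. Section \ref{sec:ext} treats more general rates, and the Appendix solves the macroscopic equations.

\section{The model}
\label{sec:model}

{\bf The macroscopic and microscopic regions.}

\noindent
Let $\Om$ be the $d$-dimensional torus of integer side $L$. For $\ga=2^{-n}$ the set of sites is $\Om_\ga=\ga^{-1}\Om\cap\mathbb Z^d$. The {\em cells} $Q_x=\ga x+[0,\ga)^d$, $x\in\Om_\ga$, partition $\Om$.

\medskip
{\bf The Kac potential.}

\noindent
Let $J\ge0$ be a Lipschitz function on $\Om\times\Om$ with $\int_\Om J(r,r')\,dr'=1$, and set
\[
J_\ga(x,y)=a_\ga\ga^dJ(\ga x,\ga y)\quad (x\ne y),\qquad J_\ga(x,x)=0 .
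\]
The factor $a_\ga$, which may depend on $x$, normalizes $\sum_yJ_\ga(x,y)$ to $1$. Comparing the sum with the integral gives $a_\ga=1+O(\ga)$ uniformly in $x$, and this is all we use about it. We take $\ga$ so small that $a_\ga\le2$.

\medskip
{\bf The time evolution.}

\noindent
Fix $k\ge1$ and $\la^*>0$, and let $S=\{0,\ldots,k\}$. The {\em Kac process} is the Markov chain $U_t\in S^{\Om_\ga}$ with the following jumps at each site $y$:
\begin{equation}
\label{eq:rates}
k\to0\ \text{ at rate }1,\qquad
i\to i+1\ \text{ at rate }\ \la^*\sum_xJ_\ga(x,y)\one_{U(x)=k}\quad(i<k).
\end{equation}
A {\em profile} is a Borel function $u:\Om\times S\to[0,1]$ with $\sum_iu(r,i)=1$ for all $r$. We identify the configuration $U_t$ with the profile
\[
\eta_t(r,i)=\one_{U_t(x)=i},\qquad r\in Q_x .
\]
A {\em test function} is a bounded, non random Borel function $f$ on $\Om\times S$. We write $\pair fu=\sum_i\int_\Om f(r,i)u(r,i)\,dr$.

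\begin{defin}
\label{def:init}
{\bf The initial condition.} We fix a profile $\rho_0$ which is Lipschitz in $r$. The variables $U_0(x)$ are independent, and $U_0(x)$ has law $\rho_0(\ga x,\cdot)$.
\end{defin}

These assumptions hold throughout. They are weaker than those of \cite{CDLP}, where $J$ is smooth, symmetric and of finite range, and $\rho_0$ is smooth and bounded away from $0$ and $1$. We fix an arbitrary $T>0$. The letter $c$ denotes constants which depend only on $d,L,k,\la^*,J,\rho_0$ and $T$.

\medskip
{\bf The macroscopic equations.}

\noindent
Let $M=2\|J\|_\infty$ and $\Lambda=\la^*M|\Om|$. A {\em kernel} is a Borel function $W:\Om\times\Om\to[0,M]$. For a kernel $W$ and a profile $u$ define
\begin{align*}
h^W_u(r)&=\la^*\int_\Om W(r',r)\,u(r',k)\,dr'\ \in[0,\Lambda],\\
F_W(u)(r,i)&=h^W_u(r)\big\{u(r,i-1)\one_{i>0}-u(r,i)\one_{i<k}\big\}+u(r,k)\big\{\one_{i=0}-\one_{i=k}\big\},
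\end{align*}
and consider the equation
\begin{equation}
\label{eq:macro}
\frac{d}{dt}u_t=F_W(u_t).
\end{equation}
By a solution we mean a path of profiles which is $C^1$ in the supremum norm. The following standard fact is proved in the Appendix.

\begin{lemma}
\label{lem:ode}
For every kernel and every initial profile, \eqref{eq:macro} has a unique solution. If $u,u'$ are solutions with kernels $W,W'$, then for $t\le T$
\[
\|u_t-u'_t\|_\infty\le c\big(\|u_0-u_0'\|_\infty+\|W-W'\|_\infty\big).
\]
\end{lemma}

Let $\rho_t$ be the solution with kernel $J$ and initial profile $\rho_0$. This is the macroscopic evolution of \cite{CL,CDLP}.

\begin{thm}
\label{thm:kac}
For the Kac process, every test function $f$ and every $t\in[0,T]$,
\begin{equation}
\label{eq:kac}
E\big[\pair f{\eta_t-\rho_t}^2\big]\le c\,\|f\|_\infty^2\,(\ga^d+\ga^2).
\end{equation}
\end{thm}

\section{The auxiliary process}
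\label{sec:aux}

\begin{defin}
{\bf The basic partition.} For $\xi=L2^{-n'}$ (or $\xi=2^{-n'}$) let $\pi_\xi$ be the partition of $\Om$ into the cubes $\xi z+[0,\xi)^d$, $z\in\mathbb Z^d$. We take $n\ge n'$, so that each cube is a union of $N=(\xi/\ga)^d$ cells. We write $x'\sim x$ if $Q_{x'}$ and $Q_x$ lie in the same cube. A bar over a profile or a kernel denotes averaging over the cubes of $\pi_\xi$ in each space variable.
\end{defin}

The {\em auxiliary process} of \cite{CDLP} starts as in Definition \ref{def:init} and has the rates \eqref{eq:rates} with $J_\ga$ replaced by
\[
A_\ga(x,y)=\frac1{N^2}\sum_{x'\sim x}\ \sum_{y'\sim y}J_\ga(x',y').
\]
If $C$ is a nonempty union of cubes, the fraction of its sites with potential $i$ is
\[
v_{C,i;t}=\frac1{|C|}\int_C\eta_t(r,i)\,dr .
\]
Let $\varphi_\xi(r,i;t)$ be the solution of \eqref{eq:macro} with kernel $A_\xi=\bar J$ and initial profile $\bar\rho_0$. The next two statements are Theorems 3.2 and 3.3 of \cite{CDLP}, with rates of convergence added.

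\begin{thm}
\label{thm:aux}
For the auxiliary process, all $C\in\pi_\xi$, $r\in C$, $i\in S$ and $t\in[0,T]$,
\[
E\big[(v_{C,i;t}-\varphi_\xi(r,i;t))^2\big]\le c\,\xi^{-2d}(\ga^d+\ga^2).
\]
In particular, as $\ga\to0$ with $\xi$ fixed, the joint law of the densities at time $t$ converges to the point mass at $\varphi_\xi(\cdot,\cdot\,;t)$.
\end{thm}

\begin{thm}
\label{thm:xi}
For all $r\in\Om$, $i\in S$ and $t\in[0,T]$ we have $|\varphi_\xi(r,i;t)-\rho_t(r,i)|\le c\,\xi$.
\end{thm}

\medskip
\centerline{Sketch of the proof of Theorems \ref{thm:kac} and \ref{thm:aux}}
\nopagebreak
\smallskip

\noindent
The drift contains the product $h_\eta\,\eta$ of two random factors. To compare it with $h_\rho\,\rho$ we write
\[
h_\eta\,\eta-h_\rho\,\rho=h_\rho\,(\eta-\rho)+(h_\eta-h_\rho)\,\eta .
\]
In the first term $h_\rho$ is deterministic, so it can be absorbed in the test function. In the second we bound $\eta$ by $1$, and notice that for each $r$ the number $h_\eta(r)-h_\rho(r)$ is itself the error $\eta-\rho$ tested against a deterministic function, namely the kernel. Both terms are therefore controlled by the error of the worst test function, and no factorization property has to be proved.

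\section{The probability estimate}
\label{sec:est}

Let $K$ be a kernel which is constant on each product $Q_x\times Q_y$. The {\em $K$-process} is the chain \eqref{eq:rates} with $J_\ga(x,y)$ replaced by $\ga^dK(\ga x,\ga y)$. Its rate for an upward jump at $y$ is exactly $h^K_\eta(r)$, $r\in Q_y$. Hence its generator $\mathcal L$ satisfies
\begin{equation}
\label{eq:gen}
\mathcal L\pair f\eta=\pair f{F_K(\eta)} .
\end{equation}
We denote by $\|\cdot\|_1$ the norm of $L^1(\Om\times\Om)$.

\begin{thm}
\label{thm:est}
Let $\eta_t$ be a $K$-process with any initial law, and let $u_t$ solve \eqref{eq:macro} with any kernel $W$. Define
\[
X_t(f)=\pair f{\eta_t-u_t},\qquad D(t)=\sup_{\|f\|_\infty\le1}E\big[X_t(f)^2\big].
\]
Then for $t\le T$
\[
D(t)\le c\,\big(D(0)+\ga^d+\|K-W\|_1^2\big).
\]
\end{thm}

\noindent{\bf Proof.}
By homogeneity, every test function $g$ satisfies
\begin{equation}
\label{eq:hom}
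E\big[X_t(g)^2\big]\le\|g\|_\infty^2D(t).
\end{equation}
Fix $f$ with $\|f\|_\infty\le1$. By \eqref{eq:gen} and \eqref{eq:macro}, the drift $(\partial_t+\mathcal L)X_t(f)$ equals
\[
Y_t=\pair f{F_K(\eta_t)-F_W(u_t)} .
\]
A jump changes $X_t(f)$ by an amount $\Delta$ with $|\Delta|\le2\ga^d$, and it changes the square by $2X_t(f)\Delta+\Delta^2$. The total jump rate is at most $(1+\Lambda)|\Om|\ga^{-d}$. The forward equation of the chain therefore gives
\begin{equation}
\label{eq:forward}
\frac d{dt}E\big[X_t(f)^2\big]\le2E\big[X_t(f)Y_t\big]+c\ga^d\le D(t)+E[Y_t^2]+c\ga^d .
\end{equation}

We now bound $E[Y_t^2]$, omitting the index $t$. Set
\[
f^\uparrow(r,i)=\one_{i<k}\{f(r,i+1)-f(r,i)\},\qquad
f^\downarrow(r,i)=\one_{i=k}\{f(r,0)-f(r,k)\}.
\]
Both functions are bounded by $2$. We have $\pair f{F_W(u)}=\pair{h^W_uf^\uparrow+f^\downarrow}u$, and likewise for $F_K(\eta)$. Thus
\begin{equation}
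\label{eq:split}
Y=X\big(h^W_uf^\uparrow+f^\downarrow\big)+\pair{(h^K_\eta-h^W_u)f^\uparrow}\eta .
\end{equation}
With the test functions $g_r(r',i)=\la^*W(r',r)\one_{i=k}$ we have
\[
h^K_\eta(r)-h^W_u(r)=X(g_r)+\la^*\int_\Om(K-W)(r',r)\,\eta(r',k)\,dr' .
\]
Since $\eta$ is a profile, it follows that
\[
|Y|\le\big|X\big(h^W_uf^\uparrow+f^\downarrow\big)\big|+2\int_\Om|X(g_r)|\,dr+2\la^*\|K-W\|_1 .
\]
The functions $h^W_uf^\uparrow+f^\downarrow$ and $g_r$ are non random, and bounded by $2(1+\Lambda)$ and $\la^*M$ respectively. We square, apply the Cauchy--Schwarz inequality to the integral, and use \eqref{eq:hom}:
\begin{equation}
\label{eq:Y}
E[Y_t^2]\le12\big\{(1+\Lambda)^2+\Lambda^2\big\}D(t)+12(\la^*)^2\|K-W\|_1^2 .
\end{equation}
Insert this in \eqref{eq:forward}, integrate in time and take the supremum over $f$:
\[
D(t)\le D(0)+c\int_0^t\big(D(s)+\ga^d+\|K-W\|_1^2\big)\,ds .
\]
The function $D$ is at most $4|\Om|^2$, and it is measurable as a supremum of continuous functions. Gronwall's lemma concludes the proof. \qed

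\section{Proof of Theorems \ref{thm:kac}, \ref{thm:aux} and \ref{thm:xi}}
\label{sec:proofs}

It remains to evaluate the right hand side in Theorem \ref{thm:est}.

\medskip
{\bf The initial error.} We always take $u_0=\rho_0$. If $\|f\|_\infty\le1$, then $\pair f{\eta_0}$ is a sum of $|\Om|\ga^{-d}$ independent terms bounded by $\ga^d$, so its variance is at most $|\Om|\ga^d$. Its mean is within $c\ga$ of $\pair f{\rho_0}$, because $\rho_0$ is Lipschitz. Hence
\begin{equation}
\label{eq:D0}
D(0)\le c(\ga^d+\ga^2).
\end{equation}

\medskip
{\bf The kernels.} Let $K_\ga=\ga^{-d}J_\ga(x,y)$ on $Q_x\times Q_y$. On the same set $\bar K_\ga=\ga^{-d}A_\ga(x,y)$. So the Kac process is the $K_\ga$-process and the auxiliary process is the $\bar K_\ga$-process. We have $|K_\ga-J|\le c\ga$ outside the sets $Q_x\times Q_x$, whose total measure is $|\Om|\ga^d$. Since averaging does not increase the $L^1$ norm,
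\begin{equation}
\label{eq:K}
\|\bar K_\ga-A_\xi\|_1\le\|K_\ga-J\|_1\le c\ga .
\end{equation}

\medskip
\noindent{\bf Proof of Theorem \ref{thm:kac}.}
Apply Theorem \ref{thm:est} with $K=K_\ga$, $W=J$ and $u=\rho$, and use \eqref{eq:hom}, \eqref{eq:D0} and \eqref{eq:K}. \qed

\medskip
\noindent{\bf Proof of Theorem \ref{thm:aux}.}
Take $K=\bar K_\ga$ and $W=A_\xi$, and let $u$ solve \eqref{eq:macro} with $u_0=\rho_0$. As before, $D(t)\le c(\ga^d+\ga^2)$. The kernel $W$ is constant on products of cubes, so $h^W_u$ is constant on cubes and equals $h^W_{\bar u}$. Averaging \eqref{eq:macro} thus shows that $\bar u$ is also a solution, and $\bar u=\varphi_\xi$ by uniqueness. For $f=\xi^{-d}\one_{C\times\{i\}}$ we get $X_t(f)=v_{C,i;t}-\varphi_\xi(r,i;t)$, and \eqref{eq:hom} gives the result. \qed

\medskip
\noindent{\bf Proof of Theorem \ref{thm:xi}.}
Since $J$ and $\rho_0$ are Lipschitz, $\|\bar J-J\|_\infty+\|\bar\rho_0-\rho_0\|_\infty\le c\xi$. Apply Lemma \ref{lem:ode}. \qed

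\section{Stronger version of Theorems \ref{thm:aux} and \ref{thm:xi}}
\label{sec:strong}

We can now state the main theorem of \cite{CDLP}, in quantitative form. For $\ell=1,\ldots,m$ choose a time $t_\ell\in[0,T]$, a state $i_\ell\in S$ and a nonempty union $C_\ell$ of cubes of $\pi_\xi$. Let $\und v,\und w\in\mathbb R^m$ have components
\[
v_\ell=v_{C_\ell,i_\ell;t_\ell},\qquad w_\ell=\frac1{|C_\ell|}\int_{C_\ell}\rho_{t_\ell}(r,i_\ell)\,dr .
\]

\begin{thm}
\label{thm:main}
For the auxiliary process,
\begin{equation}
\label{eq:main}
E\big[|\und v-\und w|^2\big]\le c\,m\,\big\{\xi^{-2d}(\ga^d+\ga^2)+\xi^2\big\}.
\end{equation}
In particular, if the sets $C_\ell$ are fixed, the law of $\und v$ converges to the point mass at $\und w$ when first $\ga\to0$ and then $\xi\to0$. If instead $C_\ell$ is the cube of $\pi_\xi$ containing a fixed point $r_\ell$, the limit is the point mass at $(\rho_{t_\ell}(r_\ell,i_\ell))_{\ell\le m}$.
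\end{thm}

\noindent{\bf Proof.}
It suffices to prove \eqref{eq:main} for $m=1$ and, by convexity, for a single cube. In that case it follows from Theorems \ref{thm:aux} and \ref{thm:xi}, because $\varphi_\xi$ is constant on the cube. For the same reason Theorem \ref{thm:xi} gives $|w_\ell-\rho_{t_\ell}(r_\ell,i_\ell)|\le c\xi$ when $C_\ell$ is the cube containing $r_\ell$. \qed

\medskip
The statement in \cite{CDLP} contains an intermediate limit in a time mesh $\delta$. The law of $\und v$ does not depend on $\delta$, so that limit has no effect, and the times $t_\ell$ need not be dyadic. For the Kac process, \eqref{eq:main} holds without the term $\xi^2$, by Theorem \ref{thm:kac}.

\medskip
{\bf The order of the limits.} Theorem \ref{thm:est} can also be used with $K=\bar K_\ga$ and $W=J$. Since $\ga\le\xi$, we have $\|\bar K_\ga-J\|_1\le c\xi$, and the auxiliary process satisfies
\[
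E\big[\pair f{\eta_t-\rho_t}^2\big]\le c\,\|f\|^2_\infty(\ga^d+\xi^2),\qquad t\le T.
\]
For fixed sets $C_\ell$ this gives the convergence in Theorem \ref{thm:main} in one step, without $\varphi_\xi$, and with $\ga$ and $\xi$ tending to $0$ together.

\section{Extensions}
\label{sec:ext}

Section 8 of \cite{CDLP} describes models with additional recovery jumps, with inhibitory neurons, and with general additive rates. We treat them on the torus and with Lipschitz coefficients; the infinite lattice is not considered here.

Let $S$ be any finite set. For $i,j,l\in S$ with $i\ne j$, let $b^{ij}$ on $\Om$ and $W^{ijl}$ on $\Om\times\Om$ be nonnegative Lipschitz functions, on which $c$ may now depend. The process starts as in Definition \ref{def:init}, and the site $y$ jumps from $i$ to $j$ at rate
\begin{equation}
\label{eq:general}
b^{ij}(\ga y)+\ga^d\sum_{x}\sum_lW^{ijl}(\ga x,\ga y)\one_{U(x)=l}.
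\end{equation}
Define
\begin{align*}
q^{ij}_u(r)&=b^{ij}(r)+\sum_l\int_\Om W^{ijl}(r',r)\,u(r',l)\,dr',\\
F(u)(r,i)&=\sum_{j\ne i}\big\{q^{ji}_u(r)\,u(r,j)-q^{ij}_u(r)\,u(r,i)\big\}.
\end{align*}
The map $F$ is Lipschitz on profiles and satisfies \eqref{eq:F} below for $\beta$ large. So the argument of the Appendix gives a unique solution of $d\rho_t/dt=F(\rho_t)$ starting from $\rho_0$.

We claim that \eqref{eq:kac} holds for this process and this $\rho$. The rate \eqref{eq:general} is bounded and equals $q^{ij}_\eta(r)+O(\ga)$, uniformly in $\eta$, $y$ and $r\in Q_y$. Put
\[
G_uf(r,i)=\sum_{j\ne i}q^{ij}_u(r)\{f(r,j)-f(r,i)\}.
\]
Then \eqref{eq:forward} holds for $X(f)=\pair f{\eta-\rho}$, with \eqref{eq:split} replaced by
\[
Y=X(G_\rho f)+\pair{G_\eta f-G_\rho f}\eta+O(\ga).
\]
Moreover $q^{ij}_\eta(r)-q^{ij}_\rho(r)=X(g^{ij}_r)$, where $g^{ij}_r(r',l)=W^{ijl}(r',r)$. As in \eqref{eq:Y} we obtain $E[Y_t^2]\le c(D(t)+\ga^2)$. Gronwall's lemma and \eqref{eq:D0} prove the claim.

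\appendix

\section{The macroscopic equations}

We prove Lemma \ref{lem:ode}. Profiles and kernels are uniformly bounded, so the definition of $F_W$ gives
\[
\|F_W(u)-F_{W'}(u')\|_\infty\le c\big(\|u-u'\|_\infty+\|W-W'\|_\infty\big).
\]
Gronwall's lemma yields the stated bound, and hence uniqueness.

For existence we use the usual uniformization of the rates. With $F=F_W$ and $\beta=1+\Lambda$, every profile $u$ satisfies
\begin{equation}
\label{eq:F}
\sum_iF(u)(r,i)=0,\qquad F(u)\ge-\beta u .
\end{equation}
Therefore $\Phi(u)=u+\beta^{-1}F(u)$ is a Lipschitz map from profiles to profiles. Equation \eqref{eq:macro} is equivalent to
\[
u_t=e^{-\beta t}u_0+\int_0^t\beta e^{-\beta(t-s)}\,\Phi(u_s)\,ds .
\]
The right hand side is an average of profiles, so the Picard iterates started from the constant path $u_0$ are continuous paths of profiles. The $p$-th and $(p+1)$-th iterates differ by at most $(ct)^p/p!$ in the supremum norm. Hence they converge, uniformly on $[0,T]$, to a solution. \qed

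\end{document}
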